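\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\atm}{\mathit{Atm}}
\newcommand{\val}{\mathit{Val}}
\newcommand{\tv}[1]{\mathsf{t}(#1)}
\newcommand{\allins}{[\emptyset]}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\ctr}{\mathsf{Ctr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lang}{\mathcal{L}^{\Diamond}}
\newcommand{\fcm}{\textbf{finite-CM}}
\newcommand{\ftcm}{\textbf{finite-TCM}}
\newcommand{\itcm}{\textbf{infinite-TCM}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\begin{document}

\title{The Logic of Single-Feature Changes in Finite Total Classifiers Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers are often required to be robust to small changes of their input,
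and to offer recourse by means of such changes. We ask when requirements of
this kind can be met by a total classifier with finitely many binary features,
the number of features being left open. A specification lists the changes of
class that flipping one feature may cause, and singles out some of them, at
least one of which must be available at every instance. For partial
classifiers, and for total classifiers with infinitely many features, it is
realizable exactly when the changes singled out contain a directed cycle. For
finite total classifiers we show that realizability is $\Sigma^0_1$-complete.
The reason is topological. We associate a specification with every loop in a
finite graph, and prove that it is realizable if and only if the loop has
finite order in the discrete fundamental group of the graph. We then show that
two classes suffice for undecidability if modalities may be nested: no
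algorithm decides whether some Boolean function satisfies, at all its inputs, a
given formula built from its output and the one-flip modality. Hence the logic
of finite total classifiers with the one-flip and the universal modality has no
effective axiomatization. Giving up totality, finiteness or the universal
modality restores decidability.
\end{abstract}

\section{Introduction}

Much of explainable AI is concerned with what happens to a decision when a few
features of the input are changed. A contrastive explanation identifies
features whose change alters the decision \cite{INAM}, possibly in favor of a
prescribed class, the foil \cite{ISM}. A person who can obtain another decision
in this way is said to have \emph{recourse} \cite{USL}. \emph{Robustness} is
the opposite demand, namely that a small change of the input should not have
too large an effect.

Liu and Lorini \cite{LL} introduced a modal logic, $\mathsf{BCL}$, in which
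such notions can be expressed for classifiers with binary features. Two
distinctions run through their work: the features may be finitely or infinitely
many, and the classifier may be defined on all instances or only on some. Their
definition of contrastive explanation says that \emph{all other} features keep
their values, so it is available only once a finite set of features has been
fixed. For a fixed set, they show that satisfiability is decidable in
polynomial time.

However, a requirement such as ``every instance of class $c$ can be moved to
class $c'$ by changing one feature'' does not say how many features there are.
It can be written down before the features are chosen. This raises a question
which, to our knowledge, has not been considered. \emph{Which requirements on
single-feature changes are met by some total classifier, on some finite set of
features?} The following example shows that the answer is not a purely local
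matter.

\begin{example}[The ring of desks, informal]\label{ex:desks}
A classifier sends every request to one of $k$ desks arranged in a ring.
Changing one feature must never move a request further than to a neighboring
desk. On the other hand, it must be possible to forward any request to the next
desk clockwise by changing one feature. For $k=4$ two features suffice. For
$k=5$ the requirements can be met if some inputs are excluded, or if there are
infinitely many features. They cannot be met by a total classifier on any
finite number of features.
\end{example}

The obstacle is that a pentagon has a hole, whereas the space of all inputs has
none. We show that for a suitable family of requirements holes are the
\emph{only} obstacle (Theorem~\ref{th:criterion}). The harder half of this
statement is a construction that turns the contraction of a loop into a total
classifier. Since holes cannot be detected algorithmically, the consistency of
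robustness and recourse requirements is undecidable
(Theorem~\ref{th:spec}). With nested modalities the same holds for a single
Boolean function (Theorem~\ref{th:boolean}). The latter result is an analogue
for Boolean functions of the undecidability of the domino problem
\cite{Berger}. Unlike tiling constraints, ours can neither tell one direction
from another nor count neighbors.

The closest earlier work in logic is that of Kudinov, Shapirovsky and Shehtman
\cite{KSS} on the modal logics of the relation ``at Hamming distance one''.
They obtain undecidability for words of a fixed length by a connection with
products of $\mathsf{S5}$. This cannot apply to binary features, for which a
fixed length gives a single finite frame. For infinite words they obtain
completeness theorems for the decidable logics $\mathsf{DB}$ and $\mathsf{TB}$.
In a similar spirit, Aguilera-Ventura et al.\ \cite{AHLL} prove that, given
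infinitely many atoms, Lewis' counterfactual logics $\mathsf{VC}$ and
$\mathsf{VCU}$ are complete for models based on the Hamming distance. In these
completeness theorems the Hamming distance adds nothing to the abstract
semantics. Our results show that on finite total classifiers it adds more than
any effective axiomatization can capture.\footnote{Logics that compare
arbitrarily large distances are known to be undecidable over certain spaces,
such as finite subspaces of the real line \cite{STWZ}. Our language has no
operator for comparing distances.}

The idea of deriving undecidability from the fundamental group of a graph whose
squares have been filled in is not ours. Gao, Jackson, Krohne and Seward
\cite{GJKS} used it for continuous graph homomorphisms on
$\mathbb{Z}^2$-shifts, and Chandgotia et al.\ \cite{CGHO} for mixing properties
of spaces of homomorphisms from the grid. What is new here is the criterion for
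hypercubes, the construction behind it, and its consequences for classifiers
and Boolean functions.

\paragraph{Outline}
Section~\ref{sec:language} introduces the language and relates it to
$\mathsf{BCL}$. Section~\ref{sec:decidable} deals with the decidable cases.
Section~\ref{sec:criterion} presents the topological criterion, and
Section~\ref{sec:undecidable} the undecidability results. Proofs of the lemmas
and theorems are collected in the technical annex.

\section{A Language for Single-Feature Changes}\label{sec:language}

\subsection{Basic Language and Total Classifiers}

Let $\val$ be a finite set of classes. We use the models of \cite{LL}, except
that the set of features is allowed to vary from one model to another.

\begin{definition}[Classifier model]
A classifier model over a non-empty countable set $\atm_0$ of features is a
pair $C=(S,f)$, where $\emptyset\neq S\subseteq 2^{\atm_0}$ is a set of
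instances and $f:S\longrightarrow\val$. It is \emph{finite} if $\atm_0$ is
finite, and \emph{total} if $S=2^{\atm_0}$. We write \fcm\ for the class of
finite models, \ftcm\ for the class of finite total models, and \itcm\ for the
class of total models with infinitely many features.
\end{definition}

The Hamming distance is $\dist(s,s')=|s\triangle s'|$. Instances at distance
one are \emph{neighbors}, and passing to a neighbor is a \emph{flip}. This
makes $S$ a graph, which for a finite total model we call a \emph{cube}.

The language $\lang(\val)$ is given by the grammar
\[
\varphi ::= \tv{c}\mid\neg\varphi\mid\varphi\wedge\varphi\mid
\Diamond\varphi\mid\allins\varphi ,
\]
where $c$ ranges over $\val$. We write $\Box$ for $\neg\Diamond\neg$, and
$\Diamond^k$, $\Box^k$ for $k$-fold iterations. A formula is \emph{local} if
$\allins$ does not occur in it.

\begin{definition}[Satisfaction relation]
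Let $C=(S,f)$ and $s\in S$. Boolean connectives are read as usual, and
\begin{eqnarray*}
(C,s)\models\tv{c} &\Longleftrightarrow& f(s)=c,\\
(C,s)\models\Diamond\varphi &\Longleftrightarrow&
 (C,s')\models\varphi\text{ for some }s'\in S\text{ with }\dist(s,s')\leq 1,\\
(C,s)\models\allins\varphi &\Longleftrightarrow&
 (C,s')\models\varphi\text{ for all }s'\in S.
\end{eqnarray*}
\end{definition}

Satisfiability and validity relative to a class of models have their usual
meaning. Unless it is fixed explicitly, $\val$ is part of the input of our
decision problems.

The requirements discussed in the introduction take the following form. All
graphs in the paper are simple and undirected.

\begin{definition}[Specification]
A specification is a triple $\Sigma=(\val,E,R)$, where $(\val,E)$ is a finite
graph and $R$ is a set of ordered pairs of adjacent classes. A model $(S,f)$
\emph{realizes} $\Sigma$ if it satisfies:
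\begin{description}
\item[Robustness.] If $s,s'\in S$ are neighbors, then $f(s)$ and $f(s')$ are
equal or adjacent.
\item[Recourse.] Every $s\in S$ has a neighbor $s'\in S$ with
$(f(s),f(s'))\in R$.
\end{description}
\end{definition}

Thus $E$ lists the changes of class that are tolerated, and $R$ lists the
acceptable foils of each class. A model realizes $\Sigma$ if and only if it
satisfies
\[
\varphi_\Sigma=_{\mathit{def}}\allins\bigwedge_{c\in\val}\Big(\tv{c}\to
\Big(\Box\big(\tv{c}\vee\bigvee_{cc'\in E}\tv{c'}\big)\wedge
\Diamond\bigvee_{(c,c')\in R}\tv{c'}\Big)\Big).
\]

\subsection{Discussion}\label{sec:discussion}

\paragraph{Contrastive explanation}
Over a fixed finite $\atm_0$, our language is a fragment of that of
$\mathsf{BCL}$. There, $\langle X\rangle\varphi$ says that $\varphi$ holds at
some instance agreeing with the actual one on $X$. So $\Diamond\varphi$ amounts
to $\bigvee_{p\in\atm_0}\langle\atm_0\setminus\{p\}\rangle\varphi$. In
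particular, $\tv{c}\wedge\Diamond\neg\tv{c}$ holds exactly when the decision
$c$ has a contrastive explanation consisting of one literal. The point of
taking $\Diamond$ as primitive is that the same formula then makes sense for
every number of features.

\paragraph{Counterfactuals}
Liu and Lorini also define, for finite models, a conditional
$\varphi\Rightarrow\psi$. It is true when $\psi$ holds at all the
$\varphi$-instances that are closest in Hamming distance. In a finite total
model with a feature $p$, the nearest instance with the opposite value of $p$
is at distance one. Therefore, in such a model,
\begin{align*}
\Diamond\varphi &\leftrightarrow
\big(p\wedge\neg((\varphi\vee\neg p)\Rightarrow\neg\varphi)\big)\vee
\big(\neg p\wedge\neg((\varphi\vee p)\Rightarrow\neg\varphi)\big),\\
\allins\varphi &\leftrightarrow(\neg\varphi\Rightarrow\bot).
\end{align*}

\section{Decidable Cases}\label{sec:decidable}

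Formulas can be evaluated in any graph whose vertices are labelled by classes,
with $\Diamond$ ranging over a vertex and its neighbors. The following theorem
says that in three cases classifier models behave just like arbitrary labelled
graphs. The case of infinitely many features is a variant of the completeness
theorem for $\mathsf{TB}$ in \cite{KSS}.

\begin{theorem}\label{th:decidable}
For $\varphi\in\lang(\val)$ the following are equivalent:
\begin{enumerate}
\item $\varphi$ is true at a vertex of a finite labelled graph;
\item $\varphi$ is satisfiable relative to \fcm;
\item $\varphi$ is satisfiable relative to \itcm.
\end{enumerate}
These conditions are decidable. If $\varphi$ is local, they are also equivalent
to satisfiability relative to \ftcm.
\end{theorem}

If $R$ contains a directed cycle, then the vertices and edges of that cycle
form a labelled graph satisfying $\varphi_\Sigma$. Conversely, by exercising
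recourse repeatedly in a model of $\Sigma$ one must meet some class twice. This
gives a simple test.

\begin{corollary}\label{cor:cycle}
A specification $(\val,E,R)$ is realized in \fcm\ if and only if it is realized
in \itcm, if and only if $R$ contains a directed cycle.
\end{corollary}

\section{A Topological Criterion}\label{sec:criterion}

We now turn to finite total classifiers. Here it matters how the cycles of $R$
lie in the graph of tolerated changes.

\subsection{Loops and Their Contraction}

We recall some discrete homotopy theory \cite{BKLW,KM}. A \emph{graph map}
sends adjacent vertices to equal or adjacent vertices. A \emph{loop} of length
$\ell$ at a vertex $v$ of a graph $H$ is a sequence $w=w_0\dots w_\ell$ with
$w_0=w_\ell=v$ in which consecutive vertices are equal or adjacent. A step that
repeats a vertex is a \emph{pause}, and $\epsilon$ is the loop $vv$ consisting
of one pause. Concatenation of loops is written as a product.

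\begin{definition}[Discrete fundamental group]
Two loops $w,w'$ at $v$ of the same length are \emph{close} if $w_i$ and $w'_i$
are equal or adjacent for all $i$. Two loops are \emph{homotopic} if one is
obtained from the other by repeatedly passing to a close loop, inserting a
pause, or deleting a pause. The homotopy classes form a group $A_1(H,v)$ under
concatenation. A loop is \emph{contractible} if its class is the identity.
\end{definition}

\begin{fact}[\cite{BKLW}]\label{fact:complex}
Let $X_H$ be the cell complex obtained by attaching a disc to every 3-cycle and
every 4-cycle of $H$. Reading loops as edge paths gives an isomorphism from
$A_1(H,v)$ to the fundamental group $\pi_1(X_H,v)$.
\end{fact}

The next lemma records two standard consequences of the fact that a cube has no
holes.

\begin{lemma}\label{lem:cube}
Let $Q$ be a cube.
\begin{enumerate}
\item A graph map $Q\longrightarrow H$ sends every loop to a contractible loop.
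\item Let $K>4r$, and let $g:Q\longrightarrow\mathbb{Z}_K$ change by one of
$-r,\dots,r$ under every flip. Then $g$ has a \emph{lift}, that is, a function
$\tilde g:Q\longrightarrow\mathbb{Z}$ which is congruent to $g$ modulo $K$ and
changes by at most $r$ under every flip.
\end{enumerate}
\end{lemma}

\begin{example}[The ring of desks, formal]
Let $\val=\mathbb{Z}_5$, let $E$ be the pentagon and let
$R=\{(c,c+1):c\in\val\}$. By Corollary~\ref{cor:cycle}, this specification is
realized in \fcm\ and in \itcm. A finite total classifier realizing it would
have a lift, with $r=1$. An instance at which the lift is maximal would have no
recourse.
\end{example}

The main technical step is a converse to the first part of
Lemma~\ref{lem:cube}. A \emph{box} is a graph $\{0,\dots,M\}^3$ in which two
points are adjacent when they differ by one in exactly one coordinate.

\begin{lemma}[Filling]\label{lem:filling}
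Let $w$ be a loop of length $\ell\geq1$ at $v$ whose class has finite order in
$A_1(H,v)$. Then there are a box $B$, a graph map $\lambda:B\longrightarrow H$
and a cycle $z_0,\dots,z_{L-1}$ of distinct points of $B$, such that $\ell+1$
divides $L$ and $\lambda(z_t)=w_{t\bmod(\ell+1)}$ for all $t$.
\end{lemma}

In other words, the image of the cycle is exactly a power of $w\epsilon$. It
would be easy to obtain a power of $w$ interrupted by long pauses, by drawing a
contraction on a grid. That would be of no use to us, because recourse demands
progress at every step. The difficulty is that a contraction may need far more
room than the length of $w$ provides. The proof obtains this room by going
around $w$ many times and saving up the one pause allowed in each round.

\subsection{The Specification of a Loop}

\begin{definition}[Specification of a loop]\label{def:loopspec}
Let $H$ be a finite graph with vertex set $V$, and let $w=w_0\dots w_\ell$ be a
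loop in $H$ with $\ell\geq1$. The classes of $\Sigma(H,w)$ are the \emph{tour
classes} $c_0,\dots,c_\ell$, indexed modulo $\ell+1$, and the \emph{ordinary
classes} $(x,j)\in V\times\mathbb{Z}_{21}$. Each class has a \emph{position}
$\pi$ and a \emph{height} $\mu$:
\[
\pi(c_i)=w_i,\qquad\mu(c_i)=0,\qquad\pi(x,j)=x,\qquad\mu(x,j)=j.
\]
Two distinct classes are adjacent if their positions are equal or adjacent in
$H$ and their heights differ by $0$ or $\pm1$. The set $R$ consists of the
pairs $(c_i,c_{i+1})$, and of all pairs $(c,c')$ of adjacent classes such that
$c$ is ordinary and $\mu(c')=\mu(c)-1$.
\end{definition}

An instance of a tour class must be able to advance along $w$, and an instance
of an ordinary class must be able to descend. In a cube one cannot descend
forever, so some instance has a tour class.\footnote{Any modulus from five
upwards would do here. The value 21 is chosen with a view to
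Theorem~\ref{th:boolean}.}

\begin{theorem}\label{th:criterion}
Let $H$ be a finite graph and $w$ a loop of positive length at $v$. Then
$\Sigma(H,w)$ is realized by a finite total classifier if and only if the class
of $w$ has finite order in $A_1(H,v)$.
\end{theorem}

For instance, let $H$ be the graph of a sufficiently fine triangulation of a
surface, and let $w$ be non-contractible. Then $\Sigma(H,w)$ has a finite total
realization if the surface is the projective plane, and has none if it is the
torus.

\section{Undecidability}\label{sec:undecidable}

\subsection{Robustness and Recourse}

We rely on the Novikov--Boone theorem in the following form, which is given by
Boone's reduction from the halting problem.

\begin{fact}[{\cite[Ch.~12]{Rotman}}]\label{fact:boone}
There is a finitely presented group in which the set of words representing the
identity is $\Sigma^0_1$-complete under many-one reductions.
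\end{fact}

It is known that every finitely presented group is the discrete fundamental
group of a graph (see, e.g., \cite{KM}). We need slightly more. Let $H^7$ be
the graph with the vertices of $H$ in which distinct vertices are adjacent when
their distance in $H$ is at most seven.

\begin{lemma}\label{lem:hard}
There are a finite connected graph $H$, a vertex $v$, a $\Sigma^0_1$-complete
set $W$ of words, and a computable map $x\mapsto w_x$ from words to loops of
positive length at $v$, such that:
\begin{enumerate}
\item if $x\in W$, then $w_x$ is contractible in $H$;
\item if $x\notin W$, then $w_x$ has infinite order both in $A_1(H,v)$ and in
$A_1(H^7,v)$.
\end{enumerate}
\end{lemma}

Combining this with Theorem~\ref{th:criterion}, we obtain a result that should
be compared with Corollary~\ref{cor:cycle}.

\begin{theorem}\label{th:spec}
Deciding whether a specification is realized by some finite total classifier is
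$\Sigma^0_1$-complete.
\end{theorem}

For each given number of features, realizability can be checked by inspecting
all classifiers. So there can be no effective way of knowing when to stop.

\begin{corollary}
There is no computable function $g$ such that every specification with $k$
classes that is realized in \ftcm\ is realized by a total classifier with at
most $g(k)$ features.
\end{corollary}

\subsection{Boolean Functions}

Theorem~\ref{th:spec} uses no nesting of $\Diamond$, but it uses many classes.
In modal logic one can often trade atoms for nesting by attaching recognizable
gadgets to the worlds of a model \cite{Halpern}. Nothing can be attached to a
cube, so the gadgets have to be drawn inside it. We represent a class by a ball
of accepted instances, whose radius identifies the class, and place such balls
around the points of a sparse net. This destroys the neighbor relation of the
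original classifier. The topological argument survives, because it is
insensitive to a change of scale.

\begin{theorem}\label{th:boolean}
The following problem is $\Sigma^0_1$-complete. Given a local formula $\chi$
whose only atom is $\tv{1}$, are there $n\geq1$ and a Boolean function
$f:\{0,1\}^n\longrightarrow\{0,1\}$ such that $\chi$ holds at every input of
$f$?
\end{theorem}

The answer is negative exactly when $\neg\allins\chi$ is valid in \ftcm.
Together with the equivalences of Section~\ref{sec:discussion}, and the fact
that finite countermodels can be enumerated, this yields our last result.

\begin{corollary}
Let $\val=\{0,1\}$. The set of formulas of $\lang(\val)$ that are valid
relative to \ftcm\ is $\Pi^0_1$-complete, and so has no sound and complete
effective axiomatization. The same holds for the formulas built from $\tv{1}$
and a single feature $p$ by Boolean connectives and $\Rightarrow$ that are
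valid in all finite total models having the feature $p$.
\end{corollary}

Table~\ref{tab:summary} collects the results on satisfiability.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \fcm & \itcm & \ftcm\\
\hline
Local formulas & Decidable & Decidable & Decidable\\
\hline
Specifications & Polynomial & Polynomial & $\Sigma^0_1$-complete\\
\hline
$\lang(\{0,1\})$ & Decidable & Decidable & $\Sigma^0_1$-complete\\
\hline
\end{tabular}
\caption{Satisfiability when the set of features is not fixed}
\label{tab:summary}
\end{table}

\section{Conclusion}

For each fixed finite set of features, the laws governing single-feature
changes in total classifiers are decidable, and can be derived in
$\mathsf{BCL}$ from the formula expressing totality \cite{LL}. We have shown
that the laws common to all finite sets of features cannot even be enumerated.
The source of the difficulty is a global property of the input space which
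partial classifiers need not share, and which does no harm when fresh features
are always available.

Two questions remain open. First, our specifications demand recourse to
\emph{some} acceptable foil. One may instead demand that every instance have a
flip to \emph{every} adjacent class, and we do not know whether realizability
is decidable for requirements of this particular form. Second, the formulas in
Theorem~\ref{th:boolean} are deeply nested. At any fixed depth there are only
finitely many of them up to equivalence, and it would be interesting to know
how many features they can require at small depths.

\appendix
\section{Technical annex}

\subsection{Proof of Theorem \ref{th:decidable}}

\begin{proof}
\emph{Filtration.} Suppose $\varphi$ is true somewhere in a labelled graph,
such as a classifier model. Identify vertices that have the same label and
satisfy the same subformulas of $\varphi$. Make two distinct equivalence
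classes adjacent if they have adjacent representatives. The usual induction
shows that the truth of subformulas is preserved, and the quotient has at most
$|\val|\cdot2^{|\varphi|}$ vertices. Hence satisfiability in any classifier
model implies (1), and (1) is decidable.

Now let $\varphi$ be true at a vertex of a finite labelled graph $G$. Call a
graph map $h$ \emph{full} if, for every $s$, each neighbor of $h(s)$ is the
image of a neighbor of $s$. If labels are pulled back along a surjective full
map, then $s$ and $h(s)$ satisfy the same formulas, by induction on formulas. A
full map from a non-empty graph to a connected graph is surjective.

\emph{(1) implies (2).} Suppose first that $G$ is connected, and fix a vertex
$r$. Take the edges of $G$ as features. For each walk from $r$, let the set $s$
of edges it uses an odd number of times be an instance. The end $h(s)$ of the
walk is determined by $s$, since the vertices of odd degree in $s$ form the set
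$\{r\}\triangle\{h(s)\}$. If instances $s,s'$ differ only in the edge $e$, then
$\{h(s)\}\triangle\{h(s')\}$ is the set of ends of $e$. So $h$ is a graph map.
It is full because walks can be extended. For general $G$, do this for each
component, and add two private features to all instances of that component.
Instances of different components are then never neighbors.

\emph{A property of trees.} For a vertex $t$ of a tree, let $\theta_t$ fix $t$
and move every other vertex one step towards $t$. This is a graph map: of two
adjacent vertices, one is sent to the other, which itself moves by at most one.
Given a vertex $r$ of $G$, let $\mathcal{T}$ be the tree of finite walks from
$r$, where each walk is adjacent to its one-step extensions. Sending a walk to
its end is a full map $\mathcal{T}\longrightarrow G$.

\emph{(1) implies (3).} List the vertices of $\mathcal{T}$ as $t_0,t_1,\dots$,
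each infinitely often. For a finite set $s=\{i_1<\dots<i_k\}\subset\mathbb{N}$
put
\[
g(s)=\theta_{t_{i_k}}\circ\dots\circ\theta_{t_{i_1}}(\text{root}).
\]
Inserting one factor changes an intermediate value by at most one, and the
later factors do not increase distances. So $g$ is a graph map. If $t$ is a
neighbor of $g(s)$, choose $i$ above all elements of $s$ with $t_i=t$; then
$g(s\cup\{i\})=t$. So $g$ is full. The graph $2^{\mathbb{N}}$ has infinitely
many components, each isomorphic to the graph of finite subsets of
$\mathbb{N}$. We map each of them in this way onto a component of $G$, using
every component of $G$ at least once.

\emph{Local formulas.} We use a probabilistic extension argument in the style
of \cite{Fagin}. Let $\varphi$ be local, of modal depth $k$ and true at $r$.
Let $\mathcal{T}_k$ be the finite tree of walks from $r$ of length at most $k$.
We define $g(s)\in\mathcal{T}_k$ for $s\subseteq\{1,\dots,n\}$ with
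$|s|\leq k$, in order of size. Let $g(\emptyset)$ be the root. For
$s\neq\emptyset$, choose $g(s)$ uniformly, with fresh randomness, among the
vertices within distance one of all $g(s\setminus\{i\})$, $i\in s$. Such a
vertex exists. Indeed, the unit balls around $g(s\setminus\{i\})$ and
$g(s\setminus\{j\})$ both contain $g(s\setminus\{i,j\})$, and pairwise
intersecting subtrees of a finite tree have a common vertex.

Fix $s$ with $|s|<k$, condition on the values of $g$ on the subsets of $s$, and
fix a neighbor $t$ of $g(s)$. For $i\notin s$ consider the event
\[
g(s'\cup\{i\})=\theta_t(g(s'))\quad\text{for all }s'\subseteq s.
\]
Each of these values is an allowed choice once the earlier ones have been made,
because $\theta_t$ is a graph map that moves vertices by at most one. So the
event has probability at least $\eta=|\mathcal{T}_k|^{-2^k}$, and it implies
$g(s\cup\{i\})=t$. The events for different $i$ are conditionally independent.
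Hence the probability that some pair $s,t$ has no suitable $i$ is at most
$(n+1)^k\,|\mathcal{T}_k|\,(1-\eta)^{n-k}$, which is less than one for large
$n$.

Fix an outcome in which every pair has a suitable $i$. Give each $s$ with
$|s|\leq k$ the label of the end of $g(s)$, and label the other instances
arbitrarily. The walk $g(s)$ has length at most $|s|$, so for $|s|<k$ all its
one-step extensions lie in $\mathcal{T}_k$. By induction on formulas, $s$ and
the end of $g(s)$ agree on all local formulas of depth at most $k-|s|$. In
particular, $\varphi$ holds at $\emptyset$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cube}}

\begin{proof}
(1) Consider a loop at $s_0$ in a cube with $n$ features. Let $\rho_j$ reset
the first $j$ features of an instance to their values in $s_0$. Each $\rho_j$
is a graph map fixing $s_0$, and $\dist(\rho_j(s),\rho_{j+1}(s))\leq1$. So the
images of the loop under $\rho_0,\dots,\rho_n$ form a chain of close loops that
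ends in a constant one. A graph map to $H$ preserves this chain.

(2) Give each flip the unique integer in $[-r,r]$ that is congruent to the
change of $g$. Reversing a flip changes the sign of this integer. The sum
around a square of the cube is a multiple of $K$ of absolute value at most
$4r$, so it is zero. Hence the sum along a walk is unchanged if we exchange two
consecutive flips, or cancel two consecutive flips of the same feature. It
therefore depends only on the ends of the walk. Fix an integer representing
$g(\emptyset)$, and obtain $\tilde g(s)$ by adding to it the sum along any walk
from $\emptyset$ to $s$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:filling}}

\begin{proof}
\emph{Step 1: a contraction that keeps the length fixed.}
For loops of equal length, write $y\simeq y'$ if they are joined by a chain of
close loops. This relation is compatible with concatenation. A loop $y$ with a
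pause inserted anywhere is close to $y\epsilon$, so pauses can be moved freely
under $\simeq$.

Let $w^k$ be contractible, with $k\geq1$. Take a sequence of loops witnessing
this, and pad them with final pauses to a common length $k\ell+J$, where
$J\geq1$. We obtain $w^k\epsilon^J\simeq\epsilon^{k\ell+J}$. Put
\[
\bar w=w\epsilon w,\qquad q=2\ell+1,\qquad m=kJ,\qquad P=mq .
\]
Moving the pauses to the end gives $\bar w^m\simeq(w^k)^{2J}\epsilon^m$. Since
$m\geq J$, we can turn the copies of $w^k$ into pauses one at a time, starting
with the last. Thus $\bar w^m\simeq\epsilon^P$.

Let $y^0=\bar w^m,y^1,\dots,y^T=\epsilon^P$ be a chain of close loops, with
$T\geq1$. For $j\in\mathbb{Z}$ and $\tau\in\mathbb{N}$, let $\Gamma(j,\tau)$ be
the vertex of $y^{\min(\tau,T)}$ in position $j\bmod P$. Then:
\begin{itemize}
\item $\Gamma$ has period $P$ in its first argument;
\item changing one argument by one gives an equal or adjacent vertex;
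\item $\Gamma(\cdot,0)$ runs periodically through $\bar w$;
\item $\Gamma(j,\tau)=v$ whenever $\tau\geq T$.
\end{itemize}

\emph{Step 2: a graph map on a square grid.}
Choose a multiple $A$ of $m$ with $A>T$, and put $X=A(2q+1)+T$. Divide the
edges of the path $0,1,\dots,X$ into $A$ \emph{blocks} followed by a
\emph{tail}. A block consists of $q$ \emph{active} edges, one \emph{idle} edge,
and $q$ more active edges. The tail consists of $T$ idle edges. For
$0\leq x\leq X$, let $a(x)$ and $b(x)$ be the numbers of active and of idle
edges between $0$ and $x$. Reflect the path in $0$, and put $a(-x)=-a(x)$ and
$b(-x)=b(x)$. If $b(x)>A$, then $|x|$ lies in the tail and $a(x)=\pm2qA$.
Hence
\begin{equation}\label{eq:tail}
b(x)>A\quad\text{implies}\quad a(x)\equiv0\pmod P .
\end{equation}
On the grid $\{-X,\dots,X\}^2$ define, with $\sgn(0)=0$,
\begin{align*}
u(x,y)&=\sgn(x)\,a(y)-\sgn(y)\,a(x),\\
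\tau(x,y)&=\max\big(0,\;A+T-b(x)-b(y)\big),\\
\lambda(x,y)&=\Gamma\big(u(x,y),\tau(x,y)\big).
\end{align*}
All three functions are invariant under the quarter turn
$(x,y)\mapsto(-y,x)$. To see that $\lambda$ is a graph map it therefore
suffices to consider an edge from $(x,y)$ to $(x',y)$. There are three cases.
\begin{itemize}
\item The edge $xx'$ is idle. Then $x$ and $x'$ have the same non-zero sign and
$a(x)=a(x')$. So $u$ is unchanged, and $\tau$ changes by at most one.
\item The edge $xx'$ is active and $x,x'\neq0$. Then $\tau$ is unchanged, and
$u$ changes by at most one.
\item We have $x=0$ and $x'=\pm1$. This edge is active, so $\tau$ is unchanged.
If $\tau\geq T$, both values of $\lambda$ are $v$. Otherwise $b(y)>A$, and by
\eqref{eq:tail} $u$ changes by $0$ or $\pm1$ modulo $P$.
\end{itemize}

\emph{Step 3: a cycle in the grid.}
Walk from $(X,0)$ to $(0,X)$, moving only up and left, as follows:
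\begin{enumerate}
\item $T$ times, go one block up and then one tail edge left;
\item go $A-T$ blocks up;
\item go $A-T$ blocks left;
\item $T$ times, go one tail edge up and then one block left.
\end{enumerate}
The sum $b(x)+b(y)$ starts at $A+T$. In phases 1 and 4 it alternately rises and
falls by one. In phase 2 it rises by $A-T$, and in phase 3 it falls by $A-T$.
So it never drops below $A+T$, and $\tau=0$ along the whole walk.

At the interior points of the walk we have $x,y>0$, so $u=a(y)-a(x)$. At its
two ends $u=0$, which is congruent to $a(y)-a(x)$ modulo $P$ by
\eqref{eq:tail}. Thus, modulo $P$, the value of $u$ starts at zero, grows by
one on every active edge, and is unchanged on every idle edge.

The walk begins and ends with a block, and since $A>T$ each tail edge lies
between two blocks. The walk is therefore a sequence of runs of $q$ active
edges, with at most one idle edge between consecutive runs. The map $\lambda$
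sends each run to $\bar w=w\epsilon w$, and each idle edge to $\epsilon$.

The walk is monotone and meets the axes only at its ends. So its four rotations
form a cycle of distinct points. The image of this cycle is a cyclic sequence
of copies of $w$, with either one $\epsilon$ or none at each junction between
two copies. By rotational symmetry, the number of junctions without an
$\epsilon$ is a multiple of four.

\emph{Step 4: the missing pauses.}
Add a third coordinate, on which $\lambda$ does not depend. Follow the cycle
from $(X,0,0)$. At each junction without an $\epsilon$, insert a step that
switches the third coordinate between $0$ and $1$. The number of these steps is
even, so the walk closes up. Its points are still distinct, and its image is a
power of $w\epsilon$. After a translation, everything lies in the box
$\{0,\dots,2X\}^3$.
\end{proof}

\subsection{Proof of Theorem \ref{th:criterion}}\label{app:criterion}

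\begin{proof}
Suppose that $f$ realizes $\Sigma(H,w)$ on a cube $Q$. By robustness,
$\pi\circ f$ is a graph map to $H$, and $\mu\circ f$ has a lift with $r=1$. Let
$s$ minimize the lift. If $f(s)$ were ordinary, recourse would give a neighbor
at which the lift is smaller. So $f(s)$ is a tour class.

Exercising recourse repeatedly from $s$ gives an infinite walk whose classes
run cyclically through $c_0,\dots,c_\ell$. As $Q$ is finite, some instance of
class $c_0$ occurs twice. The part of the walk in between is a loop, which
$\pi\circ f$ sends to $(w\epsilon)^k$ for some $k\geq1$. By
Lemma~\ref{lem:cube}, $w^k$ is contractible.

Conversely, suppose that $w$ has finite order. Take $B=\{0,\dots,M\}^3$,
$\lambda$ and $z_0,\dots,z_{L-1}$ from Lemma~\ref{lem:filling}. Let $Q$ be the
cube on three disjoint lists of $M$ features. Let $\kappa:Q\longrightarrow B$
count the features of an instance in each list. Let $\iota:B\longrightarrow Q$
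send a point to the union of the three initial segments of the corresponding
lengths. Then $\kappa$ is a graph map, $\iota$ preserves distances, and
$\kappa\circ\iota$ is the identity. Put $Z=\{\iota(z_t):0\leq t<L\}$ and
\[
f(s)=\begin{cases}
c_{t\bmod(\ell+1)}&\text{if }s=\iota(z_t),\\
\big(\lambda(\kappa(s)),\ \dist(s,Z)\bmod21\big)&\text{if }s\notin Z.
\end{cases}
\]
For every $s$ we have $\pi(f(s))=\lambda(\kappa(s))$ and
$\mu(f(s))=\dist(s,Z)\bmod21$. This gives robustness. An instance in $Z$ has
recourse to its successor on the cycle. An instance outside $Z$ has recourse to
any neighbor that is closer to $Z$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}

\begin{proof}
Let $G_0$ be the group of Fact~\ref{fact:boone}, and let $W$ be the set of
words representing its identity. Let $G$ be the free product of $G_0$ with an
infinite cyclic group generated by $t$. If $x\in W$, then $xtx^{-1}t^{-1}$ is
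trivial in $G$. If $x\notin W$, all its positive powers are reduced sequences
in the free product, so it has infinite order.

Take a finite connected two-dimensional simplicial complex with fundamental
group $G$. Subdivide it barycentrically until every closed edge path of length
at most 28 lies in the open star of a vertex of the original complex. This is
possible by the Lebesgue number lemma, and all such paths are then
null-homotopic. Let $H$ be the graph of the subdivision. The complex $X_H$ is
obtained from the subdivision by attaching further discs along null-homotopic
loops. By Fact~\ref{fact:complex}, $A_1(H,v)\cong G$ for any vertex $v$.

The identity of $H$ extends to a continuous map $X_{H^7}\longrightarrow X_H$.
To see this, send each new edge to a path of length at most seven with the same
ends. The boundary of each disc then goes to a closed path of length at most
28, so the map extends over the disc. Hence a loop of $H$ that is contractible
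in $H^7$ is already contractible in $H$.

Fix once and for all a loop of positive length at $v$ for each generator of $G$
and for each inverse of a generator. Let $w_x$ be the concatenation that spells
$xtx^{-1}t^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:spec}}

\begin{proof}
Membership in $\Sigma^0_1$ follows by enumerating the finite total classifiers.
By Lemma~\ref{lem:hard} and Theorem~\ref{th:criterion}, the specification
$\Sigma(H,w_x)$ is realized in \ftcm\ if and only if $x\in W$.
\end{proof}

\subsection{Proof of Theorem \ref{th:boolean}}

\begin{proof}
Membership again follows by enumeration. For hardness, take $H$ and $w=w_x$
from Lemma~\ref{lem:hard}. Number the classes of $\Sigma(H,w)$ as $1,\dots,e$,
and identify each class with its number. To avoid confusion with the two
outputs of a Boolean function, we call them \emph{types}. Put $D=2e+2$ and, for
each type $c$,
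\[
\ctr_c=_{\mathit{def}}\Box^{c}\,\tv{1}\wedge\neg\Diamond^{e}\,\Box^{c+1}\,\tv{1}.
\]
An instance satisfying $\ctr_c$ is a \emph{center} of type $c$. Its type is
unique, because $\ctr_c$ implies $\Box^c\tv{1}\wedge\neg\Box^{c+1}\tv{1}$. Call
two types \emph{near} if their positions are at distance at most seven in $H$
and their heights differ by one of $-5,\dots,5$ modulo 21. Let $\chi$ be the
conjunction of the following formulas.
\begin{description}
\item[(B1)] $\Diamond^{D}\bigvee_c\ctr_c$.
\item[(B2)] $\ctr_c\to\neg\Diamond^{5D}\ctr_{c'}$, for all $c,c'$ that are not
near.
\item[(B3)] $\ctr_{c_i}\to\Diamond^{3D}\ctr_{c_{i+1}}$, for all tour types
$c_i$.
\item[(B4)] $\ctr_c\to\Diamond^{3D}\bigvee_{c'}\ctr_{c'}$, for all ordinary
types $c$. Here $c'$ ranges over the tour types and the types with
$\mu(c)-\mu(c')\in\{1,2,3\}$ modulo 21.
\end{description}
In a cube, $\Diamond^k$ and $\Box^k$ quantify over the Hamming ball of radius
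$k$. We show that some Boolean function satisfies $\chi$ everywhere if and only
if $x\in W$.

\emph{Only if.} Suppose $\chi$ holds everywhere on a cube $Q$. If $s$ is a
center, let $g(s)$ be its type. Otherwise let $g(s)$ be the type of some center
within distance $D$ of $s$, which exists by (B1). By (B2),
\begin{equation}\label{eq:near}
\dist(s,s')\leq3D\quad\text{implies that $g(s)$ and $g(s')$ are near.}
\end{equation}
In particular, $\pi\circ g$ is a graph map to $H^7$, and $\mu\circ g$ has a
lift $h$ with $r=5$.

We claim that $\dist(s,s')\leq3D$ implies $|h(s)-h(s')|\leq5$. Argue by
induction along a shortest path from $s$ to $s'$. At each new point the
difference from $h(s)$ has absolute value at most 10. By \eqref{eq:near} it is
congruent modulo 21 to an integer in $[-5,5]$, so it equals that integer.

Let $s$ minimize $h$ among the centers. If its type is ordinary, (B4) provides
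a center within distance $3D$. By the claim and minimality, the height of that
center is not lower by 1, 2 or 3, so it has a tour type. In either case, some
center has a tour type.

By (B3) and finiteness, there is a closed sequence of centers whose types run
$k\geq1$ times through $c_0,\dots,c_\ell$, with consecutive centers at distance
at most $3D$. Join them by shortest paths to form a loop of $Q$. By
\eqref{eq:near}, $\pi\circ g$ sends each of these paths into a clique of $H^7$.
So the image of the path is pointwise equal or adjacent to the sequence that
moves to its last vertex at once and then pauses. The image of the loop is
therefore homotopic to $w^k$ in $H^7$. By Lemma~\ref{lem:cube} it is
contractible in $H^7$, and Lemma~\ref{lem:hard} gives $x\in W$.

\emph{If.} Suppose $x\in W$. Take $B=\{0,\dots,M\}^3$, $\lambda$ and
$z_0,\dots,z_{L-1}$ from Lemma~\ref{lem:filling}. Define $Q$, $\kappa$ and
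$\iota$ as in Section~\ref{app:criterion}, but for the larger box
$\{0,\dots,DM\}^3$. Then $Q$ has $3DM>e$ features. The points of
$Z=\{\iota(Dz_t):0\leq t<L\}$ are at mutual distance at least $D$. Extend $Z$
to a maximal set $N\subseteq Q$ with this property. Assign to each $s\in N$ the
type
\[
g(s)=\begin{cases}
c_{t\bmod(\ell+1)}&\text{if }s=\iota(Dz_t),\\
\big(\lambda(\lfloor\kappa(s)/D\rfloor),\
\lfloor\dist(s,Z)/D\rfloor\bmod21\big)&\text{if }s\notin Z,
\end{cases}
\]
where $\kappa(s)/D$ is rounded down in each coordinate. The two expressions in
the second line give the position and the height of $g(s)$ also when $s\in Z$.
Let $f$ take the value $1$ exactly on the union, over $s\in N$, of the balls of
radius $g(s)$ around $s$.

We first check that the centers are exactly the points of $N$, with the types
assigned by $g$. Since $D=2e+2$, distinct balls of this family are at distance
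at least two. Hamming balls are connected, so any Hamming ball on which $f=1$
lies within a single member of the family. As $Q$ has more than $e$ features,
it follows that
\[
\Box^j\tv{1}\text{ holds at }s'\quad\Longleftrightarrow\quad
\dist(s',s)+j\leq g(s)\text{ for some }s\in N.
\]
Hence every $s\in N$ satisfies $\Box^{g(s)}\tv{1}$. No point of its own ball
satisfies $\Box^{g(s)+1}\tv{1}$, and no other ball of the family comes within
distance $e$ of $s$. So $s$ satisfies $\ctr_{g(s)}$. Conversely, let $s'$
satisfy $\ctr_c$, and take $s\in N$ with $\dist(s',s)+c\leq g(s)$. If $g(s)>c$,
then $s$ satisfies $\Box^{c+1}\tv{1}$ and is within distance $e$ of $s'$, which
$\ctr_c$ excludes. So $g(s)=c$ and $s'=s$.

It remains to verify the four conditions. (B1) follows from the maximality of
$N$. (B3) holds because consecutive points of $Z$ are at distance $D$.

For (B2), let $s,s'\in N$ be at distance at most $5D$. Then $\kappa(s)/D$ and
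$\kappa(s')/D$ are at $\ell_1$-distance at most five. Rounding down adds less
than one in each of the three coordinates, so the rounded points are at
distance at most seven in $B$. Their images under $\lambda$ are then at
distance at most seven in $H$. The integers $\lfloor\dist(s,Z)/D\rfloor$ and
$\lfloor\dist(s',Z)/D\rfloor$ differ by at most five. So $g(s)$ and $g(s')$ are
near.

For (B4), let $s\in N\setminus Z$ and $\delta=\dist(s,Z)$. If $\delta\leq3D$, a
point of $Z$ is a witness. Otherwise, move $2D$ steps from $s$ along a shortest
path to $Z$, and take $s'\in N$ within distance $D$ of the point reached. Then
$\dist(s,s')\leq3D$ and $\delta-3D\leq\dist(s',Z)\leq\delta-D$. So the height
of $g(s')$ is lower than that of $g(s)$ by 1, 2 or 3.
\end{proof}

\end{document}
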